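\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Kreg}{K_{\mathrm{reg}}}

\title{Deep Networks with Piecewise Linear Activations Have\\ Super-Exponentially Many Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks are known to have spurious local minima on data that no linear model fits, and Liu argued, without giving a rate, that their number grows with the network. We determine this rate at fixed depth. Fix the input and output dimensions, take any $N$ distinct inputs and a network of width $m$, and put $n=\min(m,N)$. For every choice of labels that are not all equal, a ReLU network with at least three hidden layers has $2^{\Omega(n^2)}$ spurious local minima with pairwise different predictions on the training set. For the squared loss, almost all labels and any fixed number of hidden layers from four on, the number of different risks at spurious local minima is $\exp\Theta(n^2\log(2N/n))$. When $m>N$, this last count refers to the minima at which no sample lies on a breakpoint of a neuron. A wide network thus has $2^{\Omega(N^2)}$ spurious risk levels, far more than there are partitions of the data. The results extend to leaky ReLU and other piecewise linear activations, and the lower bounds extend to a class of convolutional networks. The proofs construct many linear spaces of predictions that a network can fit optimally but cannot leave by a small change of its weights.
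\end{abstract}

\section{Introduction}

The empirical risk of a deep network is not convex, and a basic question about it is how many of its local minima are spurious, that is, not global. For piecewise linear activations the existence of such minima is well understood: a network can imitate the best linear model in such a way that no small change of the weights helps \cite{Yun19,He20,Ding,Goldblum,CK}. This gives a continuum of parameters, but only one vector of predictions and one level of risk.

Liu \cite{Liu21} proposed a richer mechanism, in which the samples are divided into groups and every group receives its own best affine fit. Theorem~1 of that paper states that ReLU networks with two hidden layers of width $2d_y$, where $d_y$ is the output dimension, have spurious local minima on all data that cannot be fitted linearly. It adds that the number of these minima, up to rescaling of the weights, increases with the size of the network. No bound on the number is given. How fast does it increase? Does it keep increasing once the network can interpolate the data? Do groupwise affine fits account for most spurious local minima?

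We answer these questions with lower bounds that hold for arbitrary distinct inputs, together with matching upper bounds. At a fixed depth of at least four hidden layers, for the squared loss and almost all labels, a network of width $m\le N$ has
\[
\exp\Theta\big(m^2\log(2N/m)\big)
\]
spurious risk levels. The exponent has the same order as that of the number of all activation patterns. The growth continues well past the width of order $\sqrt N$ that suffices for interpolation \cite{YunMem}, and reaches $2^{\Theta(N^2)}$ at width $N$. For minima that avoid the breakpoints of the activation, further width does not change this order. With a strictly convex loss, groupwise affine fits give at most one vector of predictions for each partition of the samples, hence at most $N^N$ in all. They therefore explain a vanishing fraction of the spurious risk levels of a wide network. If different predictions are counted in place of different risks, no genericity of the labels is needed: we obtain $2^{\Omega(\min(m,N)^2)}$ spurious local minima of a ReLU network whenever the labels are not all equal.

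Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:example} shows the mechanism in one dimension. The theorems and an outline of their proofs are in Section~\ref{sec:main}, the full proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

Yun, Sra and Jadbabaie \cite{Yun19} proved that shallow ReLU-like networks have spurious local minima on all data that cannot be fitted linearly. He, Wang and Tao \cite{He20} extended this to deep networks, vector outputs and general piecewise linear activations; see also \cite{Ding,Goldblum}. Christof and Kowalczyk \cite{CK} treated all nonpolynomial activations with an affine segment, for scalar outputs and width at least two. For activations with a constant segment they need only a nonconstant target. The minima that these papers construct for piecewise linear activations realize the best affine or the best constant predictor.

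Large numbers of local minima have been exhibited on specially designed problems. For a single neuron there are datasets with exponentially many local minima in the input dimension \cite{Auer,SS16}, and Myrisiotis \cite{Myr} found the worst-case order of the number of components of a sublevel set for one ReLU. For the population risk of shallow networks, Ibragimov et al.\ \cite{Ibr} built a target with infinitely many spurious realization functions. Huang et al.\ \cite{Huang} built a polynomial target with at least $2^{m-1}$ components of local minima at width $m$, which realize $m$ different predictors. For general targets, Jentzen and Riekert \cite{JR} constructed a hierarchy of local minima of shallow networks whose number of risk levels is linear in the width. In the other direction, Karhadkar et al.\ \cite{Kar} showed that under mild overparameterization most activation regions contain no bad differentiable local minimum. That is a statement about proportions, and it is compatible with the large absolute numbers found here.

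Several of our tools have precedents. Freezing an activation pattern around an optimal piecewise affine fit is Liu's idea \cite{Liu21}, and Lemma~\ref{lem:lock} is an abstract form of it. Difference quotients of two neurons appear in the study of non-closedness of network classes \cite{PRV}. Arranging $m^2$ items in rows and columns served by two layers of width $m$ is familiar from memorization \cite{YunMem}. The fact that $0/1$ vectors span $2^{\Theta(k^2)}$ hyperplanes in dimension $k$ is classical in threshold logic; see \cite{Muroga,Zuev}. Counting activation patterns layer by layer goes back to \cite{BMM}.

The closest works are \cite{Liu21,He20,CK,JR}, and we go beyond them in three ways. 1.~Our lower bounds are exponential in the square of the width, and they count different predictions or different risks, so no symmetry of the parameters contributes. 2.~We prove upper bounds, which show that the exponent has the right order at fixed depth. 3.~Our minima couple different groups of samples, which is what allows their number to exceed the number of partitions. Our theorems concern the counting assertion of \cite{Liu21}. They do not lower the smallest network size at which a single spurious local minimum is known to exist.

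\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $[N]=\{1,\dots,N\}$. The samples are $(x_i,y_i)\in\R^{d}\times\R^{d_y}$, $i\in[N]$. A vector in $\R^N$ is viewed as a function on the samples, and products of such functions are pointwise. For $B\subseteq[N]$, we write $\one_B$ for its indicator and $\Aff(B)$ for the space of functions that vanish off $B$ and agree on $B$ with an affine function of the input. We abbreviate $\one=\one_{[N]}$ and $\Aff=\Aff([N])$.

The inputs will always be distinct. We fix a linear functional $\xi$ that separates them and number the samples so that $\xi(x_1)<\dots<\xi(x_N)$. A \emph{run} is a nonempty set of consecutive indices. The inputs are in \emph{general position} if any $d+1$ of them are affinely independent.

\subsection{Deep Fully-Connected Networks}

A network with $L$ hidden layers of width $m$ and activation $\sigma$ computes
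\[
h_i^0=x_i,\qquad z_i^j=W^jh_i^{j-1}+b^j,\quad h_i^j=\sigma(z_i^j)\in\R^m\quad(j\in[L]),\qquad \hat y_i=W^{L+1}h_i^L+b^{L+1}.
\]
The entries of the $z_i^j$ are the \emph{pre-activations}. The weights and biases form a vector $\theta\in\R^M$, where $M=(d+1)m+(L-1)m(m+1)+d_y(m+1)$. The empirical risk is
\[
R(\theta)=\frac1N\sum_{i=1}^N l(\hat y_i,y_i).
\]
The \emph{fit} of $\theta$ is $(\hat y_1,\dots,\hat y_N)$, which we regard as a $d_y$-tuple of functions on the samples. The risk depends only on the fit.

\subsection{Convolutional Neural Networks}

Here a CNN is a front end of convolutional layers (with biases and activation $\sigma$) and average-pooling layers, followed by a fully-connected network as above. The front end is \emph{lossless} if, with $\sigma$ replaced by the identity and with zero biases, some choice of filters makes it an injective linear map. Any stack of stride-one, size-preserving convolutions with at least as many channels as the input is an example.

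\subsection{Definitions: Spurious and Regular Local Minima}

A \emph{local minimum} is a point that minimizes $R$ over one of its neighborhoods. It is \emph{spurious} if some parameter has smaller risk. It is \emph{regular} if no pre-activation of any sample is a breakpoint of $\sigma$. We write $K$ for the number of values that $R$ takes at spurious local minima, and $\Kreg\le K$ for the number it takes at regular spurious local minima.

\section{A Motivating Example}\label{sec:example}

Take ReLU, the squared loss, $d=d_y=1$ and $x_i=i$, with $N$ divisible by five. Divide the samples into blocks of five consecutive points. For a function $f$ with values $f_1,\dots,f_5$ on a block $B$, put
\[
\lambda_B(f)=(2f_2-f_1)+(2f_4-f_5)-f_3 .
\]
This vanishes if $f$ is affine on the first three points and zero on the other two. It also vanishes if $f$ is affine on the last three points and zero on the other two. On the other hand, $\lambda_B(\one)=1$.

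Consider three hidden layers with the following activation pattern. The neurons of the first layer switch only between blocks. Each neuron of the second layer is active either on exactly the first three points of every block or on exactly the last three points of every block. Each neuron of the third layer is active on a union of whole blocks.

While this pattern persists, the outputs of the first layer are affine on each block, so every $\lambda_B$ annihilates the outputs of the second layer. Applied to a neuron of the third layer, $\lambda_B$ therefore returns its bias if the neuron is active on $B$, and zero otherwise. Let $\nu=(\nu_B)\ne0$ sum to zero over all blocks, and also over the active blocks of each neuron of the third layer. Then the output $f$ of every network with this pattern satisfies
\begin{equation}\label{eq:example}
\sum_B\nu_B\lambda_B(f)=0 .
\end{equation}
If such a network attains the least squares fit in this hyperplane, it is a local minimum, with risk
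\[
\frac{\big(\sum_B\nu_B\lambda_B(y)\big)^2}{11N\|\nu\|^2}.
\]

Section~\ref{sec:proofs} shows that this fit is attained at width $O(N)$ whenever $\nu^\perp$ contains the all-ones vector and is spanned by $0/1$ vectors. There are $2^{\Omega(N^2)}$ such hyperplanes. All of them use the same partition of the data, and they differ in how \eqref{eq:example} ties the blocks together.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

The following assumptions are in force throughout.

\medskip\noindent\textbf{Assumption 1 (data).} \emph{The inputs $x_1,\dots,x_N$ are distinct.}

\medskip\noindent\textbf{Assumption 2 (activation).} \emph{The function $\sigma$ is continuous and piecewise linear with finitely many breakpoints. At some breakpoint $\tau$ the two one-sided slopes have different absolute values. We call them $p$ and $q$, with $|p|<|q|$.}

\medskip\noindent\textbf{Assumption 3 (loss).} \emph{For every $y$, the function $l(\cdot,y)$ is differentiable, strictly convex and minimized at $y$.}

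\medskip
Assumptions 1 and 2 also appear in \cite{He20}. Assumption 2 holds for every monotone, non-affine piecewise linear activation, and ReLU has $p=0$, $q=1$. Assumption 3 is more restrictive than the continuity postulated in \cite{Liu21}; we use it to tell the minima apart. It makes the loss coercive, so for every subspace $V\subseteq\R^N$ the risk has a unique minimizer in $V^{d_y}$. We call this the \emph{best fit from $V$}.

\subsection{Theorems}

\begin{thm}[every nonconstant labeling]\label{thm:all}
Suppose that the labels are not all equal, and that either $p=0$ (as for ReLU) or the inputs are in general position. Let $k\ge1$ be an integer and let
\[
L\ge3,\qquad m\ge(2d_y+4)(3k+4),\qquad N\ge(2d+3)(3k+4).
\]
Then the empirical risk has at least $2^{k^2-1}$ regular spurious local minima with pairwise different fits.
\end{thm}

For ReLU the hypothesis on the labels is weaker than the requirement in \cite{Liu21} that no linear model fit the data. The required width does not depend on the input dimension.

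\begin{thm}[the number of risk levels]\label{thm:count}
Let $l(\hat y,y)=\|\hat y-y\|^2$ and $n=\min(m,N)$. There are constants $c,C>0$, depending only on $d$, $d_y$ and $\sigma$, such that the following holds for all distinct inputs.
\begin{itemize}
\item[(i)] If $L\ge4$ and $n\ge C$, then for Lebesgue almost all labels
\[
\Kreg\ge\Big(\frac{2N}{n}\Big)^{cn^2},\qquad\text{and also}\qquad \Kreg\ge\Big(\frac{2N}{Lm}\Big)^{cLm^2}\quad\text{if }N\ge Lm .
\]
\item[(ii)] If $L\ge2$, then for all labels
\[
\Kreg\le\Big(\frac{2LN}{n}\Big)^{CL^2n^2}.
\]
If $m\le N$, the same bound holds for $K$. Moreover, $K\le C'N^M$ with $C'$ depending only on the architecture and $\sigma$.
\end{itemize}
\end{thm}

Thus, for fixed $L\ge4$, $n\ge C$ and almost all labels,
\[
\log K=\Theta\big(m^2\log(2N/m)\big)\quad(m\le N),\qquad\qquad \log\Kreg=\Theta(N^2)\quad(m\ge N).
\]
For a fixed architecture with $L\ge4$ and $m\ge C$, the theorem also gives $K=N^{\Theta(M)}$ as $N\to\infty$, and here the constants in the exponent do not depend on the depth.

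\begin{cor}\label{cor:cnn}
Theorem~\ref{thm:all} and Theorem~\ref{thm:count}(i) hold for CNNs that consist of a lossless front end followed by $L$ fully-connected hidden layers of width $m$.
\end{cor}

\subsection{Proof Sketch}

\noindent\textbf{1. Turn locked subspaces into local minima.} Suppose that every function in a subspace $V$ is the output of a network whose small perturbations all have outputs in $V$. Then the best fit from $V$ is attained at a local minimum.

\smallskip\noindent\textbf{2. Produce blockwise affine functions.} One layer of width $O(h)$ serves $h$ blocks of samples, and two layers serve $h^2$ blocks.

\smallskip\noindent\textbf{3. Twist the blocks and couple them.} One further layer removes the indicators of the blocks from the functions that a perturbation can reach. The next layer restores the indicators of chosen unions of blocks, and only their span.

\smallskip\noindent\textbf{4. Count the fits.} We choose the unions so that $V$ is a hyperplane in a fixed larger space. The gradient of the loss at the best fit then determines $V$, except in degenerate cases that we can avoid.

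\smallskip\noindent\textbf{5. Count the risk levels from below.} Different subspaces give different risks for almost all labels. Arranging the blocks in rows gains the logarithmic factor, and treating parts of the data in successive layers gains the factor $L$.

\smallskip\noindent\textbf{6. Count the risk levels from above.} We bound the number of activation patterns, and the number of local minimum values for each pattern.

\section{Proofs}\label{sec:proofs}

\subsection{Deep fully-connected networks}

\subsubsection{Turn locked subspaces into local minima}

We describe our constructions by \emph{gated networks}, which keep track of two spaces of functions on the samples. The space $\cA_j$ consists of the functions \emph{available} after layer $j$. The \emph{envelope} $\cE_j$ will contain everything that layer $j$ can produce after a small perturbation. Initially $\cA_0=\cE_0=\Aff$.

A \emph{gate} in layer $j$ consists of a \emph{selector} $s\in\cA_{j-1}$ that vanishes at no sample and of \emph{payloads} $v_1,\dots,v_t\in\cA_{j-1}$. Its \emph{multiplier} is
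\[
D_s=p\one+(q-p)\one_{\{s>0\}},
\]
its outputs are $D_sv_1,\dots,D_sv_t$, and its cost is $t+1$. A layer is a nonempty finite list of gates. We define
\[
\cA_j=\spn\{\one,\text{ all outputs of layer }j\},\qquad \cE_j=\R\one+\sum_{s}D_s\,\cE_{j-1},
\]
where $s$ ranges over the selectors of layer $j$. The \emph{cost} of a gated network is the largest total cost of a layer. A gate with selector $\one$ is called \emph{trivial}. It multiplies by $q\neq0$, so it keeps its payloads available. We will often use the identity
\begin{equation}\label{eq:cut}
\one_{\{s>0\}}\,v=\frac{D_sv-(p/q)D_{\one}v}{q-p}.
\end{equation}

A subspace $V\subseteq\R^N$ is \emph{$(\ell,w)$-locked} if for all $f_1,\dots,f_{d_y}\in V$ there is a gated network with $\ell$ layers and cost at most $w$ such that $f_1,\dots,f_{d_y}\in\cA_\ell$ and $\cE_\ell\subseteq V$. Such a space contains $\one$. If $w\ge d_y+1$, it is also $(\ell+1,w)$-locked, because we may append a trivial gate with payloads $f_1,\dots,f_{d_y}$.

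\begin{lemma}\label{lem:lock}
Let $V$ be $(\ell,w)$-locked, $L\ge\ell$ and $m\ge w\ge d_y+1$. Then the best fit from $V$ is the fit of a regular local minimum.
\end{lemma}

\begin{proof}
We may assume $\ell=L$. Take a gated network for the coordinates of the best fit. We build an ordinary network layer by layer, so that every function in $\cA_j$ is a linear combination of $\one$ and the outputs of hidden layer $j$. For $j=0$ the input coordinates have this property.

Let $\eta=1$ if the slope $q$ lies to the right of $\tau$, and $\eta=-1$ otherwise. For a gate $(s;v_1,\dots,v_t)$, use $t+1$ neurons with pre-activations
\[
\tau\one+\eta\varepsilon s\qquad\text{and}\qquad \tau\one+\eta\varepsilon(s+\varepsilon v_i),\quad i\in[t].
\]
These can be realized by the induction hypothesis. For small $\varepsilon>0$, each of them lies inside the piece of slope $q$ next to $\tau$ on the samples with $s>0$, and inside the piece of slope $p$ next to $\tau$ on the other samples. Hence
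\begin{equation}\label{eq:local}
\sigma(z)=\sigma(\tau)\one+D_s(z-\tau\one)
\end{equation}
for each of these pre-activations $z$, and for every $z\in\R^N$ close to one of them. Subtracting the output of the first neuron from those of the others gives $\eta\varepsilon^2D_sv_i$, as required. Fill the layer up to width $m$ with copies of one of its neurons. After $L$ layers, choose the output layer to produce the best fit from $V$. The resulting parameter $\theta$ has no pre-activation at a breakpoint.

For all $\theta'$ near $\theta$, equation \eqref{eq:local} still holds at every neuron. If the outputs of layer $j-1$ lie in $\cE_{j-1}$, so do the pre-activations of layer $j$, and then its outputs lie in $\cE_j$. By induction the fit of $\theta'$ lies in $\cE_L^{d_y}\subseteq V^{d_y}$. Therefore $R(\theta')\ge R(\theta)$.
\end{proof}

\subsubsection{Produce blockwise affine functions}

Partition $[N]$ into runs, called \emph{blocks}, and put $\cP=\bigoplus_B\Aff(B)$.

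\begin{lemma}\label{lem:blocks}
Let $u_1,\dots,u_r\in\cP$.
\begin{itemize}
\item[(a)] If there are $\kappa$ blocks, then one layer of cost at most $\kappa(r+2)$ makes all $u_i$ and all $\one_B$ available, with $\cE_1\subseteq\cP$.
\item[(b)] Suppose that the blocks are grouped into at most $h$ rows, each of which is a run made of at most $h$ blocks. Then two layers of cost at most $h\max(d+2,r+3)$ make available all $u_i$, as well as $\one_T$ and $\xi\one_T$ for every row $T$, with $\cE_2\subseteq\cP$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s_1=\one$. For $2\le j\le\kappa$ let $s_j=\xi-\zeta_j$, where the constant $\zeta_j$ strictly separates the values of $\xi$ on blocks $j-1$ and $j$. By telescoping, each $u_i$ has the form $\sum_j\one_{\{s_j>0\}}v_{ij}$ with $v_{ij}\in\Aff$. By \eqref{eq:cut} it also has the form $\sum_jD_{s_j}v'_{ij}$ with $v'_{ij}\in\Aff$. Give the gate with selector $s_j$ the payloads $v'_{1j},\dots,v'_{rj}$ and $\one$. The last payload makes $\one_{\{s_j>0\}}$ available, and hence all $\one_B$. The multipliers are constant on blocks, so $\cE_1\subseteq\cP$.

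(b) In the first layer use the selectors of (a) for the partition into rows, each with $\one$ and the $d$ input coordinates as payloads. This costs at most $h(d+2)$, and by \eqref{eq:cut} it gives $\cA_1=\cE_1=\bigoplus_T\Aff(T)$. In the second layer let $s_1=\one$. For $2\le j\le h$ choose $s_j\in\cA_1$ positive on the blocks whose position in their row is at least $j$, and negative on the others. Telescoping within every row and using \eqref{eq:cut} gives $u_i=\sum_jD_{s_j}v'_{ij}$ with $v'_{ij}\in\cA_1$. Use these as payloads, and add all $\one_T$ and $\xi\one_T$ to the payloads of the trivial gate. The cost is at most $h(r+1)+2h$. Again the multipliers are constant on blocks.
\end{proof}

\subsubsection{Twist the blocks and couple them}

A \emph{block system} is a partition into blocks together with two nowhere vanishing functions $s',s''\in\cP$. These can be prescribed on each block separately. Write $D'$ and $D''$ for their multipliers, and put
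\[
H_B=D'\Aff(B)+D''\Aff(B),\qquad H=\bigoplus_BH_B=D'\cP+D''\cP,\qquad \chi=q(D'+D'').
\]
A block $B$ is \emph{plain} if $s'=s''=1$ on $B$, in which case $H_B=\Aff(B)$. It is \emph{twisted} if $\one_B\notin H_B$. From now on let $a=2d+3$.

\begin{lemma}\label{lem:twist}
Every run $B$ with at least $a$ samples contains a \emph{pivot}, that is, an index $b$ such that $x_b$ lies both in the affine hull of the earlier inputs of $B$ and in the affine hull of the later inputs of $B$. Suppose that, on $B$, the function $s'$ is positive exactly at the indices $i\le b$ and $s''$ exactly at the indices $i\ge b$. Then $B$ is twisted.
\end{lemma}

\begin{proof}
At most $d+1$ inputs of $B$ lie outside the affine hull of their predecessors in $B$, and at most $d+1$ lie outside that of their successors. So a pivot exists.

Suppose that $D'g+D''g'=1$ on $B$ for affine functions $g,g'$. Then $qg+pg'=1$ on the earlier inputs and $pg+qg'=1$ on the later ones. Both identities extend to $x_b$. At $x_b$ we also have $qg+qg'=1$. Subtracting gives $g(x_b)=g'(x_b)=0$, since $p\ne q$. This contradicts the last identity.
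\end{proof}

Functions $s',s''$ as in Lemma~\ref{lem:twist} are obtained by shifting $-\xi$ and $\xi$. We call such a block \emph{standard}. On plain and standard blocks $\chi$ takes only the values $2q^2$ and $q(p+q)$, so $\chi>0$ there.

\begin{lemma}\label{lem:couple}
Fix a block system, a subspace $U\subseteq\cP$, and unions of blocks $J_1,\dots,J_r$. Assume that
\begin{itemize}
\item[(1)] for each $i$, some function in $\R\one+\chi U$ is positive on $J_i$ and negative elsewhere;
\item[(2)] any $2d_y+2$ functions in $\cP$ can be made available, together with all of $U$, by $\ell$ layers of cost at most $w$ with $\cE_\ell\subseteq\cP$.
\end{itemize}
If $w\ge2(\dim U+d_y+1)$ and $w\ge2r+d_y+1$, then
\[
V=H+\spn\{\one,\one_{J_1},\dots,\one_{J_r}\}
\]
is $(\ell+2,w)$-locked.
\end{lemma}

\begin{proof}
Given $f_1,\dots,f_{d_y}\in V$, write $f_o=D'g'_o+D''g''_o+u_o$ with $g'_o,g''_o\in\cP$ and $u_o\in\spn\{\one,\one_{J_1},\dots,\one_{J_r}\}$. By (2), make $s'$, $s''$, all $g'_o$, all $g''_o$ and $U$ available.

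Layer $\ell+1$ has two gates. The first has selector $s'$, and its payloads are the $g'_o$ and a basis of $U$. The second has selector $s''$, and its payloads are the $g''_o$ and a basis of $U$. Afterwards $\chi U$ and the functions $D'g'_o+D''g''_o$ are available, and $\cE_{\ell+1}\subseteq H+\R\one$.

Layer $\ell+2$ has a trivial gate with payloads $D'g'_o+D''g''_o$. For each $i$ it also has a gate with the selector from (1) and the payload $\one$. Now every $\one_{J_i}$ is available, and so is every $f_o$. The multipliers of this layer are constant on blocks, so they map $H$ into $H$. They map $\one$ into $\spn\{\one,\one_{J_1},\dots,\one_{J_r}\}$. Hence $\cE_{\ell+2}\subseteq V$. The two layers cost $2(\dim U+d_y+1)$ and $2r+d_y+1$.
\end{proof}

\subsubsection{Count the fits: proof of Theorem \ref{thm:all}}

For a twisted block $B$, consider the best fit to the labels on $B$ from the space $H_B\oplus\R\one_B$. Let $t_B\in\R^{d_y}$ be its vector of coefficients of $\one_B$. It depends only on the samples in $B$ and on the restrictions of $s',s''$ to $B$. Put $\rho=3k+2$.

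\medskip\noindent\emph{The block system.} We construct twisted blocks $B_1,\dots,B_\rho$ with
\begin{equation}\label{eq:differ}
t_{B_{\rho-1}}\ne t_{B_\rho}.
\end{equation}
Choose $i$ with $y_i\ne y_{i+1}$. The window $I=\{i-d-1,\dots,i+d+2\}\cap[N]$ has at most $a+1$ elements. Cut runs of length $a$ from the two ends of $[N]$, staying outside $I$. This can be continued until at most $(a+1)+2(a-1)<3a$ samples are left. As $N\ge(3k+4)a$, we can cut exactly $3k+1$ such runs and stop. Make them standard blocks $B_1,\dots,B_{\rho-1}$. The remaining samples form a run that contains $I$.

Let $t=t_{B_{\rho-1}}$ and choose $j\in\{i,i+1\}$ with $y_j\ne t$. If $p=0$, take $B_\rho=\{j\}$ with $s'=s''=-1$ on it. Then $H_{B_\rho}=0$ and $t_{B_\rho}=y_j$, which gives \eqref{eq:differ}.

If $p\ne0$, the inputs are in general position. Let $B_\rho\subseteq I$ be a run of $d+2$ samples with endpoint $j$. For a function $f$ on $B_\rho$, let $Ef$ be the value at $x_j$ of the affine function that interpolates $f$ at the other $d+1$ inputs. On $B_\rho$ take $s'=s''$, with one sign at $j$ and the opposite sign elsewhere. The multiplier equals $\gamma$ at $j$ and $\gamma'$ elsewhere, and both $(\gamma,\gamma')=(p,q)$ and $(\gamma,\gamma')=(q,p)$ are possible. The space $H_{B_\rho}$ is the kernel of
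\[
\lambda(f)=\frac{\gamma'f(j)-\gamma\,Ef}{\gamma'-\gamma},
\]
and $\lambda(\one_{B_\rho})=1$. So the block is twisted, and $H_{B_\rho}\oplus\R\one_{B_\rho}$ contains every function on it. The best fit is then $y$ itself, and $t_{B_\rho}=\lambda(y)$ coordinatewise. The two choices give
\[
t'=\frac{qy_j-pEy}{q-p},\qquad t''=\frac{py_j-qEy}{p-q},\qquad\text{so that}\qquad qt'+pt''=(p+q)y_j .
\]
Since $p+q\ne0$ and $y_j\ne t$, one of $t',t''$ differs from $t$. This gives \eqref{eq:differ} again.

The samples that are still unused form at most two runs, which we make plain blocks. There are at most $3k+4$ blocks in all.

Let $U$ be the span of the block indicators. Given any signs $\epsilon_B=\pm1$, the function
\[
\epsilon_{B_\rho}\one+A\chi\sum_{B\ne B_\rho}\epsilon_B\one_B
\]
has sign $\epsilon_B$ on every block $B$ when the constant $A$ is large, because $\chi>0$ off $B_\rho$. So condition (1) of Lemma~\ref{lem:couple} holds for all unions of blocks. By Lemma~\ref{lem:blocks}(a), condition (2) holds with $\ell=1$ and $w=(2d_y+4)(3k+4)$. Consequently every space $H+\spn\{\one,\one_{J_1},\dots,\one_{J_r}\}$ with $r\le\rho$ is $(3,w)$-locked. This includes
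\[
V^+=H\oplus\spn\{\one_{B_1},\dots,\one_{B_\rho}\},
\]
which contains $\one$ because the indicators of plain blocks lie in $H$. Let $\Lambda:V^+\to\R^\rho$ return the coefficients of $\one_{B_1},\dots,\one_{B_\rho}$. It is onto, its kernel is $H$, and $\Lambda\one=(1,\dots,1)$.

\medskip\noindent\emph{The hyperplanes.} Consider the $2^{k^2}$ vectors
\[
\nu=\big(1,\ -1,1,\ -2,2,\ \dots,\ -2^{k-1},2^{k-1},\ \nu_{2k+2},\dots,\nu_{3k+1},\ \nu_\rho\big)\in\mathbb{Z}^\rho,
\]
where $\nu_{2k+2},\dots,\nu_{3k+1}\in\{0,\dots,2^k-1\}$ are arbitrary and $\nu_\rho$ makes the sum of all entries zero. For every $j\ge2$ there is a set $S_j\subseteq[j]$ that contains $j$ and on which $\nu$ sums to zero. Indeed, the entry $-2^i$ cancels the positive entries before it, and the entry $2^i$ cancels its predecessor. Each of the $k$ free entries cancels the negative entries given by its binary expansion. Finally, take $S_\rho=[\rho]$.

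The indicators of $S_2,\dots,S_\rho$ form a triangular system, so they are a basis of $\nu^\perp$. With $J_j=\bigcup_{i\in S_j}B_i$, it follows that
\[
V_\nu:=\{f\in V^+:\nu\cdot\Lambda f=0\}=H+\spn\{\one,\one_{J_2},\dots,\one_{J_\rho}\}.
\]
These spaces are $(3,w)$-locked hyperplanes of $V^+$. They are pairwise different because $\nu_1=1$.

\medskip\noindent\emph{The minima.} Let $F^+$ and $F_\nu$ be the best fits from $V^+$ and $V_\nu$. By Lemma~\ref{lem:lock}, all of them are fits of regular local minima. Since $V^+$ is a direct sum over the blocks, $F^+$ is computed block by block. Therefore $F^+\in V_\nu^{d_y}$ if and only if $\sum_j\nu_jt_{B_j}=0$. Raising the free entry $\nu_{\rho-1}$ by one lowers $\nu_\rho$ by one, and by \eqref{eq:differ} this changes the sum by a fixed nonzero vector. So, once the other free entries are chosen, at most one value of $\nu_{\rho-1}$ makes the sum vanish. Hence $F_\nu\ne F^+$ for at least $(1-2^{-k})2^{k^2}\ge2^{k^2-1}$ vectors $\nu$.

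For such a vector $\nu$, the risk of $F_\nu$ exceeds that of $F^+$ by uniqueness of the best fit. The corresponding local minimum is therefore spurious. Now consider the functions $v\in V^+$ such that the derivative of the risk at $F_\nu$ in the direction $v$ vanishes in every output coordinate. They form a subspace that contains $V_\nu$. It is not all of $V^+$, since convexity would then give $F_\nu=F^+$. So it equals $V_\nu$. Thus $F_\nu$ determines $V_\nu$, and these fits are pairwise different. \qed

\subsubsection{Count the risk levels from below: proof of Theorem \ref{thm:count}(i)}

\begin{lemma}\label{lem:many}
Let $k\ge1$, $h=2k+1$ and $w=h(d+2d_y+5)$, and suppose that $\alpha=\lfloor N/a\rfloor\ge h$. Then there are at least $(\alpha/h)^{k^2/2}$ different $(4,w)$-locked subspaces.
\end{lemma}

\begin{proof}
Suppose first that $\alpha\le h^3$. Let $\mu=\min(h,\lfloor\alpha/h\rfloor)\ge1$, and partition the samples into $h$ rows of $\mu$ standard blocks each. Let $U$ be spanned by the functions $\one_T$ and $\xi\one_T$, where $T$ ranges over the rows. A \emph{staircase} is a union of blocks that meets every row in an initial segment, possibly empty or full. For each staircase there are constants $\zeta_T$ such that $\chi\sum_T(\zeta_T-\xi)\one_T$ is positive on it and negative elsewhere. By Lemmas~\ref{lem:blocks}(b) and \ref{lem:couple}, the space
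\[
V=H+\spn\{\one,\one_{J_1},\dots,\one_{J_k}\}
\]
is $(4,w)$-locked for all staircases $J_1,\dots,J_k$.

Require that, among the first $k+1$ rows, $J_i$ contains row $i$ and misses the others. The last $k$ rows are unrestricted, which leaves $(\mu+1)^{k^2}$ choices. Every block is twisted, so the functions in $V$ that are constant on blocks are exactly those in $\spn\{\one,\one_{J_1},\dots,\one_{J_k}\}$. Among them, $\one_{J_i}$ is the only one that equals $1$ on row $i$ and $0$ on the rest of the first $k+1$ rows. So different choices give different spaces. Since $1\le\alpha/h\le h^2$, we have $\mu+1\ge\min(h,\alpha/h)\ge(\alpha/h)^{1/2}$, as required.

Now suppose that $\alpha>h^3$. Divide the samples into $\alpha$ runs of length at least $a$, and fix a pivot in each. Select $k^2$ of these runs and cut $[N]$ immediately after their pivots. This gives $k^2+1\le h^2$ blocks. By Lemma~\ref{lem:blocks}(b), the corresponding space $\cP$ is $(2,w)$-locked, hence $(4,w)$-locked. The step function that jumps from $0$ to $1$ just after a pivot is not affine on the run of that pivot, because an affine function equal to $1$ on the later inputs equals $1$ at the pivot. So this step function lies in $\cP$ exactly when the run was selected. Different selections thus give different spaces, and their number is
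\[
\binom{\alpha}{k^2}\ge\Big(\frac{\alpha}{h^2}\Big)^{k^2}\ge\Big(\frac{\alpha}{h}\Big)^{k^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:series}
Let $T_1,\dots,T_G$ be consecutive runs that partition $[N]$. For each $g$, let $V_g$ be $(4,w)$-locked for the dataset $T_g$, and extend its elements by zero. Then $V_1\oplus\dots\oplus V_G$ is $(5G-1,\;w+2d+d_y+4)$-locked.
\end{lemma}

\begin{proof}
Fix $f_1,\dots,f_{d_y}$ in the direct sum. Put $Z_g=T_{g+1}\cup\dots\cup T_G$ and $V_{\le g}=V_1\oplus\dots\oplus V_g$. We build the gated network in $G$ stages. After stage $g$, the space $\Aff(Z_g)$ and the \emph{partial outputs} $f_o(\one-\one_{Z_g})$ will be available, and the envelope will lie in $V_{\le g}\oplus\Aff(Z_g)$. This is true for $g=0$, and for $g=G$ it proves the lemma.

If $g<G$, stage $g$ starts with a layer of two gates. One has the selector
\[
(\xi-\zeta)\one_{Z_{g-1}}-(\one-\one_{Z_{g-1}}),
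\]
with $\zeta$ chosen to make it positive on $Z_g$ and negative elsewhere. Its payloads are a basis of $\Aff(Z_{g-1})$. The other gate is trivial and carries the same basis and the partial outputs. The cost is at most $2d+d_y+4$. By \eqref{eq:cut}, both $\Aff(T_g)$ and $\Aff(Z_g)$ are now available, and the envelope lies in $V_{\le g-1}\oplus\Aff(T_g)\oplus\Aff(Z_g)$. For $g=G$ this holds without an extra layer.

Next take the four-layer gated network for $V_g$ and the restrictions of the $f_o$ to $T_g$. Extend its selectors by $1$ and its payloads by $0$ outside $T_g$. To one gate of each layer add the following payloads: $\one-\one_{T_g}$, a basis of $\Aff(Z_g)$, and the partial outputs of stage $g-1$. There are at most $d+d_y+2$ of them. They vanish on $T_g$, so the gate multiplies them by $q$ and they stay available. In particular $\one_{T_g}$ stays available. By induction over the four layers, so does the extension by zero of every function available in the original network. Hence the extended gates are legitimate, and the new partial outputs are available at the end.

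Outside $T_g$ all multipliers of these four layers equal $q$. After the $j$th of them, the envelope therefore lies in $V_{\le g-1}\oplus\cE_j\oplus\Aff(Z_g)$, where $\cE_j$ is the envelope of the original network; note that this sum contains $\one$. Since $\cE_4\subseteq V_g$, the stage is complete.
\end{proof}

We now prove Theorem~\ref{thm:count}(i). Let $C_1=\max\{24a,\,6(d+2d_y+5)\}$. Take $G\ge1$ with $5G-1\le L$, put $N'=\lfloor N/G\rfloor$ and $n'=\min(m,N')$, and assume that $n'\ge2C_1$. Let $k=\lfloor n'/C_1\rfloor\ge2$ and $h=2k+1\le3n'/C_1$.

Split the samples into $G$ runs of length at least $N'$, and apply Lemma~\ref{lem:many} to each. In every application,
\[
\frac{\alpha}{h}\ge\frac{N'}{2a}\cdot\frac{C_1}{3n'}\ge\frac{4N'}{n'}\ge\frac{2N}{Gn'}\ge2 .
\]
Also $h(d+2d_y+5)+2d+d_y+4\le2h(d+2d_y+5)\le m$. Lemma~\ref{lem:series} therefore yields at least
\begin{equation}\label{eq:count}
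S=\Big(\frac{2N}{Gn'}\Big)^{Gk^2/2}\ge4
\end{equation}
different $(5G-1,m)$-locked spaces. They do not depend on the labels.

By Lemma~\ref{lem:lock}, each such space $V$ gives a regular local minimum with risk $\operatorname{dist}(Y,V^{d_y})^2/N$, where $Y\in\R^{Nd_y}$ collects the labels. This is a quadratic form in $Y$ whose zero set is $V^{d_y}$. Different spaces give different forms, and two different forms agree only on a null set. So for almost all $Y$ these risks are pairwise different. All of them except possibly the smallest belong to spurious minima, whence $\Kreg\ge S-1\ge\sqrt S$.

Note that $k\ge n'/(2C_1)$. Taking $G=1$ in \eqref{eq:count} gives the first bound. If $N\ge Lm$, take $G=\lfloor(L+1)/5\rfloor$. Then $L/8\le G\le L$ and $n'=m$, which gives the second bound. \qed

\subsubsection{Count the risk levels from above: proof of Theorem \ref{thm:count}(ii)}

We use three standard facts. The degree of a complex algebraic set means the sum of the degrees of its irreducible components.
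\begin{itemize}
\item[(F1)] A list of $s\ge M$ real polynomials of degree at most $\delta\ge1$ in $M$ variables realizes at most $(8e\delta s/M)^M$ sign vectors in $\{-,0,+\}^s$. This is Warren's theorem \cite{Warren} in the form given in \cite{GJ}.
\item[(F2)] A complex algebraic set defined by $r$ equations of degree at most $\delta\ge1$ has degree at most $\delta^r$. Passing to the Zariski closure of a linear image does not increase the degree. A proper algebraic subset of degree $\Delta$ of an affine space lies in the zero set of a nonzero polynomial of degree at most $\Delta$. See \cite{Heintz}.
\item[(F3)] A complex polynomial is constant on each irreducible component of its critical set, because the smooth points of the component form a connected dense subset.
\end{itemize}

A local minimum that is not regular is a constrained minimum on an algebraic set, and that set may be singular. The next lemma handles this without any smoothness assumption.

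\begin{lemma}\label{lem:values}
Let $\delta\ge2$. Let $Z\subseteq\R^M$ be the common zero set of finitely many polynomials of degree at most $\delta$, and let $\Phi$ be a polynomial of degree at most $\delta$. Then $\Phi|_Z$ takes at most $(2\delta)^{M+3}$ values at its local minima.
\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_J$ be local minima with different values $c_1,\dots,c_J$. Choose $r>0$ so that each $\theta_j$ minimizes $\Phi$ over the points of $Z$ within distance $2r$ of it. Let $Q$ be the sum of the squares of the polynomials that define $Z$. For $z\in\R^M$ and $t\in\R$ put
\[
\Gamma(\theta,u,v;z,t)=Q(\theta)+\big(\Phi(\theta)+u^2-t\big)^2+\big(\|\theta-z\|^2+v^2-r^2\big)^2,
\qquad \psi(z,t)=\min_{\theta,u,v}\Gamma .
\]
The polynomial $\Gamma$ has degree at most $2\delta$. It is coercive in $(\theta,u,v)\in\R^{M+2}$, so the minimum is attained. We claim that
\begin{equation}\label{eq:psi}
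0<\psi(z,t)\le(c_j-t)^2\qquad\text{if }\|z-\theta_j\|<r\text{ and }t<c_j .
\end{equation}
A zero of $\Gamma$ would give a point of $Z$ within $2r$ of $\theta_j$ at which $\Phi\le t<c_j$, which is impossible. For the upper bound take $\theta=\theta_j$, $u=0$, and $v$ such that the last term vanishes.

The $M+3$ equations $\nabla_{\theta,u,v}\Gamma=0$ and $\omega=\Gamma$ define a complex algebraic set in the variables $(\theta,u,v,z,t,\omega)$. Its projection to the coordinates $(z,t,\omega)$ is constructible and contains the graph of $\psi$. By (F3), the projection has finitely many points over each $(z,t)$, so its Zariski closure is a proper subset of $\mathbb{C}^{M+2}$. By (F2), some nonzero polynomial $\Pi(z,t,\omega)$ of degree at most $(2\delta)^{M+3}$ vanishes on the graph of $\psi$.

Divide $\Pi$ by the largest possible power of $\omega$, obtaining $\Pi_1$ with $\Pi_1(z,t,0)\not\equiv0$. In the range of \eqref{eq:psi} we have $\psi>0$, and so $\Pi_1(z,t,\psi(z,t))=0$. Letting $t\uparrow c_j$ gives $\Pi_1(z,c_j,0)=0$ for all $z$ in a real ball, hence for all $z$. Thus $t-c_j$ divides the nonzero polynomial $\Pi_1(z,t,0)$ for every $j$, and $J\le(2\delta)^{M+3}$.
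\end{proof}

\noindent\emph{Values for one pattern.} The \emph{pattern} of $\theta$ records, for every sample and hidden neuron, the breakpoint or the open piece of $\sigma$ that contains the pre-activation. Given a pattern $\pi$, replace $\sigma$ at each sample and neuron by its affine formula on the recorded piece, or by its value at the recorded breakpoint. The pre-activations of layer $j$ become polynomials in $\theta$ of degree at most $j$, which depend only on the part of $\pi$ before layer $j$. The risk becomes a polynomial $R_\pi$ of degree at most $2L+2$.

Let $Z_\pi$ be the set on which each polynomial pre-activation recorded at a breakpoint equals that breakpoint. If $\theta$ has pattern $\pi$, then by induction over the layers all nearby points of $Z_\pi$ have pattern $\pi$ too. So a local minimum of $R$ with pattern $\pi$ is a local minimum of $R_\pi|_{Z_\pi}$. By Lemma~\ref{lem:values}, each pattern contributes at most $(4L+4)^{M+3}$ values.

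\medskip\noindent\emph{The case $m\le N$.} Let $\beta$ be the number of breakpoints. Once the pattern of the earlier layers is fixed, the pattern of the next layer is determined by the signs of $\beta Nm$ polynomials of degree at most $L$. Apply (F1) with $s=\max(\beta Nm,M)$, repeating polynomials if necessary. Since $L\ge2$, we have $M\ge m^2$, and so $s/M\le\beta N/m$. There are thus at most $(8eL\beta N/m)^{LM}$ patterns, and
\begin{equation}\label{eq:upper}
K\le(4L+4)^{M+3}\Big(\frac{8eL\beta N}{m}\Big)^{LM}.
\end{equation}
As $M=O(Lm^2)$, this is the asserted bound.

\medskip\noindent\emph{A fixed architecture.} Form the polynomial pre-activations for every sample and for every possible pattern of that single sample, and subtract each breakpoint from each of them. The signs of these $O(N)$ polynomials determine the whole pattern, layer by layer. By (F1) there are $O(N^M)$ patterns, and hence $K\le C'N^M$.

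\medskip\noindent\emph{The case $m>N$.} Let $\theta$ be a regular local minimum with pattern $\pi$. Let $X$ be the set of parameters that give the same pre-activations and outputs as $\theta$ on all samples. It is defined by the linear equations $W^jh_i^{j-1}+b^j=z_i^j$ and $W^{L+1}h_i^L+b^{L+1}=\hat y_i$, in which $h$, $z$ and $\hat y$ are frozen at their values for $\theta$. So $X$ is an affine subspace, and $R$ is constant on it. The points of $X$ near $\theta$ are therefore regular local minima, and $\nabla R_\pi$ vanishes at them. Being polynomial, $\nabla R_\pi$ vanishes on all of $X$.

In each hidden layer choose $N$ neurons whose outputs, as vectors in $\R^N$, span the outputs of the whole layer. There is a point of $X$ at which all other neurons have zero outgoing weights. Delete these neurons. We obtain a network of width $N$ with risk $R(\theta)$ and some pattern $\pi'$. The polynomial $R_{\pi'}$ arises from $R_\pi$ by freezing the deleted parameters, so the new network is a critical point of $R_{\pi'}$.

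Let $M'$ be the number of parameters at width $N$. By (F2) and (F3), $R_{\pi'}$ has at most $(2L+1)^{M'}$ critical values. Hence $\Kreg$ is at most the right-hand side of \eqref{eq:upper} evaluated at width $N$. This completes the proof of Theorem~\ref{thm:count}. \qed

\subsection{CNNs}

We prove Corollary~\ref{cor:cnn}. Take filters for which the linearized front end is injective. Set all convolutional biases equal to an interior point of a piece of $\sigma$ with slope $q$. Going through the layers in order, multiply the filters of each layer by a positive factor so small that all pre-activations of all samples lie in the interior of that piece.

On the samples, the front end now agrees with an affine map whose linear part is a nonzero multiple of an injective one. Its output coordinates and $\one$ therefore span $\Aff$. After a small change of the filters and biases the pre-activations remain in the same piece, so the output coordinates still lie in $\Aff$. These are the only two properties of the input layer used in the proof of Lemma~\ref{lem:lock}. Hence that lemma holds for the CNN, with all of its parameters free to vary. The proofs of Theorem~\ref{thm:all} and Theorem~\ref{thm:count}(i) use the network only through Lemma~\ref{lem:lock}, so they apply unchanged. \qed

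\medskip\noindent\textbf{Remark 1 (fewer layers).} Let the loss be the squared loss. The spaces in the proof of Theorem~\ref{thm:all} come from a finite list that does not depend on the labels, so for almost all labels their risks are pairwise different. Under the hypotheses of that theorem, $\log\Kreg=\Theta(N^2)$ therefore already holds for $L=3$, $m\ge N$ and almost all labels. One hidden layer is not enough. For $L=1$, the reduction to width $N$ leaves $O(N)$ parameters, and (F1)--(F3) give $\log\Kreg=O(N\log N)$ at every width.

\section{Conclusion}\label{sec:conclusion}

We have turned the statement that spurious local minima multiply in larger networks into a count. On distinct inputs with nonconstant labels, a ReLU network with three hidden layers has $2^{\Omega(n^2)}$ spurious local minima with different predictions, where $n$ is the smaller of the width and the sample size. For the squared loss and almost all labels, the number of spurious risk levels at a fixed depth of at least four hidden layers is $\exp\Theta(n^2\log(2N/n))$, where only regular minima are counted if the width exceeds $N$.

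Several questions remain. The exponents in Theorem~\ref{thm:count} are linear in the depth from below and roughly quadratic from above, and we have not optimized their dependence on the input and output dimensions. We do not know whether two hidden layers can give $2^{\Omega(N^2)}$ levels, or whether minima that are not regular can raise the count above $2^{O(N^2)}$ at fixed depth. Finally, the minima constructed here are not isolated, and their number does not tell us how often training from a random initialization reaches them.

\end{document}
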